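# Seeking a Diffusive Source in Unknown Environments: The Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for source seeking among obstacles commonly assume a convex potential that the obstacles do not affect, and rarely compare the resulting path with the shortest one. This work considers instead the steady field of a substance that diffuses around the obstacles and decays at an unknown, position-dependent rate between $\lambda^2>0$ and $\Lambda^2$. The free space is a bounded smooth domain in $\mathbb R^n$, $n\ge2$, whose walls do not emit. We give a randomized strategy for a point agent that takes exact scalar measurements of the field and of its distance to the nearest wall. It reaches a prescribed neighborhood of the source, without collision, after an expected distance of at most $R\ell_\rho+C$. Here $\ell_\rho$ is the length of the shortest path with clearance $\rho$, the constant $C$ does not depend on the environment, and
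$$R=\lambda^{-1}\sqrt{\Lambda^2+j^2/\rho^2},$$
where $j^2$ is the first Dirichlet eigenvalue of the unit ball of $\mathbb R^{n-1}$. Gradient ascent from a randomly perturbed start obeys the same bound. For $\lambda<\Lambda$, we prove that no strategy achieves a smaller factor than $R$, even if it has a complete map and observes the field exactly in a ball around itself.

## I. Introduction

An agent sent to find a chemical leak knows neither where the leak is nor what stands in the way. Its main guide is the concentration that it measures as it moves. Angélico et al. [1] modeled this task as the minimization of an unknown strongly convex potential among convex obstacles. They combined the navigation function of Koditschek and Rimon [2] with extremum seeking control (ESC) [3], so that only scalar measurements are needed. Real potential measurements and three-dimensional navigation were left for future work.

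Two questions arise on the way to such applications: (i) what can be guaranteed when the field is shaped by the obstacles, and is therefore not convex, and (ii) how much farther the agent travels than one that knows the way.

Existing guarantees for convex potentials do not answer question (i). They also restrict the geometry, either through a condition linking obstacle curvature to the conditioning of the potential [4] or by requiring ellipsoids and quadratics [5]. On the other hand, solutions of diffusion equations have no spurious maxima, which is the basis of harmonic path planning [6]. In a fixed domain, the rescaled logarithm of such a solution approaches a distance function as the decay rate tends to infinity [7], [8]. Cabral Muchacho and Pokorny [9] plan with these fields and observe numerically that stronger decay shortens the gradient lines. We know of no bound on the length of these lines that holds at a fixed decay rate, uniformly over environments.

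Known answers to question (ii) are mostly negative. The intensity-based planar strategies of Taylor and LaValle [10] have distance bounds that involve the perimeters of the obstacles. Without a field, no bounded ratio to the shortest path can be guaranteed, even when the target position is known [11]. Brown Kramer and Sabalka [12] compare instead with the shortest path that has some extra clearance. If that path has length $\ell$, the optimal worst-case travel of their tactile robot is still of order $\ell^n$.

We answer both questions for steady diffusive fields with decay, smooth non-emitting walls, and a point agent with exact measurements (Section II). This model replaces the convexity assumption of [1] and does not contain it. Using the tools recalled in Section III, we show that expected travel is *linear* in the length of the shortest path with a given clearance, whatever the number and shape of the obstacles (Section IV). The bound holds for gradient ascent from a perturbed start and for a strategy that uses only scalar readings. A sinusoidal ESC loop achieves it with high probability, after a tuning that depends on the environments considered. We then show that the factor in the bound is exactly optimal whenever the decay rate is uncertain (Section V). Thus, in the worst case, memory, a map, and planning do not improve on the ratio obtained by climbing the field.

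## II. Problem Formulation

Let the free space $\mathcal F\subset\mathbb R^n$, $n\ge2$, be the closure of a bounded connected open set with $C^\infty$ boundary. Write $\nu$ for its outward unit normal and $d(p)$ for the distance from $p$ to $\partial\mathcal F$. Open balls are denoted by $B(p,\delta)$.

A source lies at an unknown point $p^\star\in\operatorname{int}\mathcal F$. With unit diffusivity and decay rate $q(p)$, the steady concentration satisfies $\Delta c=qc$ away from $p^\star$. Fix $0<\lambda\le\Lambda$. We call $c\in C^\infty(\mathcal F\setminus\{p^\star\})$ *admissible* if it is positive on $\mathcal U=\operatorname{int}\mathcal F\setminus\{p^\star\}$ and
$$\lambda^2c\le\Delta c\le\Lambda^2c\quad\text{in }\mathcal U,\tag{1}$$
$$\partial_\nu c\le0\quad\text{on }\partial\mathcal F.\tag{2}$$
Condition (2) says that the walls do not emit. It covers reflecting, absorbing, and partially absorbing walls. In terms of the potential $f_0=-\log c$, condition (1) reads
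$$\lambda^2\le\|\nabla f_0\|^2-\Delta f_0\le\Lambda^2.\tag{3}$$

Fix $0<r<\rho$. The agent is a velocity-actuated point. It starts at $p_0$ and must reach the closed ball $\mathcal G$ of radius $r$ around $p^\star$. Let $\ell_\rho$ be the infimum of the lengths of paths in $\mathcal F$ from $p_0$ to $p^\star$ along which $d\ge\rho$. The clearance constrains only this benchmark, and the agent may pass closer to the walls. An *instance* is a tuple $(\mathcal F,p^\star,c,p_0)$ with $c$ admissible, $\ell_\rho<\infty$, and $p_0\notin\mathcal G$.

The run ends when the agent first enters $\mathcal G$. Let $L$ be the distance traveled until then, with $L=\infty$ if it never arrives. A possibly randomized strategy has *competitive ratio* $R'$ if $\mathbb EL-R'\ell_\rho$ is bounded above over all instances.

To define the optimal ratio, let $\Phi$ solve
$$\Phi''(s)+\tfrac{n-2}{s}\Phi'(s)+\Phi(s)=0,\qquad\Phi(0)=1,\quad\Phi'(0)=0,$$
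and let $j$ be its first positive zero. Then $\Phi'<0$ on $(0,j]$. We have $j=\pi/2$ for $n=2$ and $j\approx2.405$ for $n=3$. Set
$$m=\sqrt{\Lambda^2+j^2/\rho^2},\qquad R=m/\lambda.\tag{4}$$
Throughout, $C$ denotes a constant that depends only on $n,\lambda,\Lambda,\rho,r$ and may change from line to line.

## III. Technical Background

We use two groups of classical facts, one on the local behavior of the field and one on neighborhoods of a path.

### A. Interior Estimates

Suppose $B(x,\delta)\subset\mathcal U$. Apply Harnack's inequality and the gradient estimate for Poisson's equation [13, Thms. 8.20 and 3.9] to $c$ on the ball of radius $\min\{\delta,1/\Lambda\}$. This gives
$$\|\nabla f_0(x)\|\le C_n(\Lambda+1/\delta),\tag{5}$$
where $C_n$ depends only on $n$. By (3), $\Delta f_0$ is then locally bounded. The second estimate in [13, Thm. 3.9] yields $K_0=K_0(n,\Lambda,\delta)$ such that
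$$\|\nabla f_0(p)-\nabla f_0(p')\|\le K_0\|p-p'\|\log\frac{e\delta}{\|p-p'\|},\qquad p,p'\in B(x,\delta/2).\tag{6}$$

Now consider two curves in $B(x,\delta/2)$ on a fixed time interval. Suppose both solve $\dot p=-\nabla f_0(p)$ up to a velocity error $\epsilon$, and are within $\epsilon$ of each other at the initial or final time. Their distance $u$ satisfies $|\dot u|\le2\epsilon+K_0u\log(e\delta/u)$. By Osgood's argument, the differences between their positions, velocities, and lengths tend to zero with $\epsilon$, uniformly over admissible fields. We call this property *uniform stability*.

### B. Tubes and Balls

Let $b_k$ be the volume of the unit ball of $\mathbb R^k$. For a path $\gamma$ of length $\ell$, let $T_s$ be the set of points at distance less than $s$ from $\gamma$. The Hotelling–Naiman inequality [14] states that
$$|T_s|\le b_{n-1}s^{n-1}\ell+b_ns^n.\tag{7}$$
Indeed, translating a ball by a distance $t$ sweeps a new volume of at most $b_{n-1}s^{n-1}t$. This proves (7) for polygons, and the general case follows from Fatou's lemma.

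We also use the relative isoperimetric inequality in a ball [15]. If a measurable set $E$ occupies exactly half the volume of a ball $B$ of radius $s$, its perimeter inside $B$ satisfies
$$\operatorname{Per}(E;B)\ge b_{n-1}s^{n-1}.\tag{8}$$

## IV. Competitive Source Seeking

We first analyze an agent that can measure the gradient, and then remove this requirement.

### A. Gradient Dynamics

The agent moves straight to a uniformly random point of $B(p_0,r/2)$ and then follows
$$\dot p=-\nabla f_0(p)=\nabla c(p)/c(p).\tag{9}$$
It does not sense the obstacles and does not know $\lambda$, $\Lambda$, or $\rho$.

**Theorem 1.** *In every instance, this agent never touches $\partial\mathcal F$, and*
$$\mathbb P\big(L>R\ell_\rho+C+\zeta\big)\le e^{-2\lambda\zeta}\qquad\text{for all }\zeta\ge0.\tag{10}$$
*In particular, it has competitive ratio $R$.*

*Proof:* See Appendix A. ∎

The proof has two parts. A sharp Harnack inequality shows that $f_0$ changes by at most $m$ per unit length along any path with clearance $\rho$, up to an additive constant. A volume argument then shows that a typical gradient line lowers $f_0$ by at least $\lambda$ per unit length, again up to a constant. The latter fails pointwise, since the gradient vanishes at saddles. It holds on average because (9) expands the measure $c\,dp$, a quantitative form of Rantzer's density criterion [16].

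### B. Scalar Measurements

Suppose now that the agent measures only $c$ and $d$ at its own position, and knows $\Lambda$ and $r$. Approximating (9) is not enough in itself, because small errors could steer the agent onto the rare long gradient lines. We prevent this by spreading the randomization over time.

Stage $k=0,1,\dots$ begins at the center $x_k$ of a small cube $Q_k$, with $x_0=p_0$. The agent computes
$$\epsilon_k=2^{-k},\quad\delta_k=\min\{d(x_k),r\},\quad G_k=C_n(\Lambda+2/\delta_k),\quad\tau_k=\delta_k/(8G_k).$$
It fixes a grid of half-open cubes, an Euler step, and a probe length. It then proceeds as follows.

1. Move to a uniformly random point of the cube concentric with $Q_k$ whose volume is $e^{-\epsilon_k}|Q_k|$.
2. Follow the Euler polygon of (9) over a time $\tau_k$. Replace each gradient by forward differences, measured by short round trips along the coordinate axes.
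3. Let $Q_{k+1}$ be the grid cube containing the endpoint, and move to its center.

**Theorem 2.** *The size of $Q_0$, the grids, the Euler steps, and the probe lengths can be chosen from $n,\Lambda,r$ and the measured distances alone so that, in every instance, the agent never touches $\partial\mathcal F$ and (10) holds.*

*Proof:* See Appendix B. ∎

### C. Sinusoidal Extremum Seeking

The preceding trajectory is polygonal. A smooth one, which needs no distance sensor, can be produced by ESC. Let $z(\theta)$ consist of the first $n$ entries of $(\sin\theta,\cos\theta,\sin2\theta,\cos2\theta,\dots)$. Consider the loop
$$\begin{aligned}\dot p&=-g+a\,z(\omega t),\qquad g=\xi+\tfrac{2h}{a}z(\omega t)f_0(p),\\ \dot\xi&=-hg-\tfrac{2h\omega}{a}z'(\omega t)f_0(p).\end{aligned}\tag{11}$$
It starts from the random point of Section IV-A, with $\xi(0)$ chosen so that $g(0)=0$. The perturbation enters the velocity with a small amplitude $a$, so it adds little length.

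**Theorem 3.** *For every finite family of instances and every $\epsilon\in(0,1)$, there are $a,h,\omega>0$ with the following property. In each instance of the family, with probability at least $1-\epsilon$, the loop (11) reaches $\mathcal G$ without collision and*
$$L\le R\ell_\rho+C+\tfrac1{2\lambda}\log(1/\epsilon).$$
*The length $L$ includes the oscillations.*

*Proof:* See Appendix C. ∎

In contrast to Theorem 2, the tuning here depends on the family. The constant $C$ does not.

## V. Performance Limits

For the lower bound, we give the agent much more information. An *informed strategy* knows $\mathcal F$ and its own position, has unlimited memory, and observes $c$ exactly within distance $\rho$ of itself.

Formally, a deterministic informed strategy assigns to each instance a continuous path in $\mathcal F$ from $p_0$, subject to one condition. If two instances share $\mathcal F$ and $p_0$, and their fields agree within distance $\rho$ of the first path up to time $t$, then the two paths agree up to time $t$. A randomized informed strategy is a random choice of a deterministic one. All strategies of Section IV are of this kind.

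**Theorem 4.** *Let $\lambda<\Lambda$, $\epsilon\in(0,1)$, and $L_0>0$. There is a finite family of instances, with the same $\mathcal F$ and $p_0$ and with $\ell_\rho\ge L_0$, such that every randomized informed strategy satisfies*
$$\mathbb P\big(L\ge(R-\epsilon)\ell_\rho\big)\ge1-\epsilon$$
*in at least one of them. For $n=2$, the free space is a convex workspace with disjoint convex obstacles removed.*

*Proof:* See Appendix D. ∎

Theorems 2 and 4 together give our main result.

**Corollary 1.** *If $0<\lambda<\Lambda$, the smallest competitive ratio of any informed strategy is exactly $R$. It is attained using only scalar measurements of $c$ and $d$.*

For example, let $\Lambda$ be close to $\lambda$ and let the clearance equal the decay length $1/\lambda$. The optimal ratio is then about $1.86$ in the plane and $2.60$ in space.

Since the family in Theorem 4 is finite, tuning a strategy to the family, as in Theorem 3, cannot improve on $R$ either. Since $R\to\infty$ as $\lambda\to0$, no finite ratio is possible if (1) is only assumed with $\lambda=0$. We make no optimality claim for $\lambda=\Lambda$. In that case $c$ is analytic, and exact local data determine it everywhere.

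## VI. Conclusions

We determined the optimal competitive ratio for seeking a steady diffusive source with uncertain, positive decay among smooth non-emitting obstacles. It depends only on the dimension, the decay bounds, and the clearance of the benchmark. Gradient ascent from a perturbed start attains it, and so does a strategy based on scalar readings. The analysis assumes a point agent, a medium at rest, and exact measurements of a field that is exponentially weak far from the source. The optimal ratio under sensor noise or unknown currents remains open.

## Appendix A: Proof of Theorem 1

We begin with the Harnack inequality. It requires no bound on the curvature of the path. Its rate $m$ is attained by the field $e^{ms}\Phi(j\|y\|/\rho)$ in the straight tube $\{(s,y):\|y\|<\rho\}$.

**Lemma 1.** *Let $\gamma$ be a path of length $\ell$ from $p_1$ to $p_2$ with $T_\rho\subset\mathcal U$. Then $f_0(p_1)-f_0(p_2)\le m\ell+C$.*

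*Proof:* We may assume $\overline{T_\rho}\subset\mathcal U$. Otherwise, use radii $\rho'<\rho$ and let $\rho'\to\rho$. The constants below remain bounded in this limit.

Put $k=j/\rho$ and $\phi(s)=\Phi(ks)$. On $T_\rho$, define
$$\psi=\phi(\operatorname{dist}(\cdot,\gamma)),\qquad w=f_0+\log\psi.$$
Let $B'$ be the ball of radius $\rho$ in $\mathbb R^{n-1}$ and let $A=\int_{B'}\phi(\|y\|)^2dy$. We bound $I=\int_{T_\rho}\psi^2\|\nabla w\|$ from both sides.

*Upper bound.* The function $\psi$ is Lipschitz and vanishes on $\partial T_\rho$. As in Moser's logarithmic estimate [17], multiply the upper bound in (3) by $\psi^2$ and integrate by parts. Completing the square gives
$$\int\psi^2\|\nabla w\|^2=\int\|\psi\nabla f_0+\nabla\psi\|^2\le\int\big(\|\nabla\psi\|^2+\Lambda^2\psi^2\big).$$
Since $2m\|\nabla w\|\le\|\nabla w\|^2+m^2$, it follows that
$$2mI\le\int_{T_\rho}H(\operatorname{dist}(p,\gamma))\,dp,\qquad H=\phi'^2+(k^2+2\Lambda^2)\phi^2.$$
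The equation for $\Phi$ shows that $H$ is nonincreasing:
$$H'(s)=-\tfrac{2(n-2)}s\phi'^2+4\Lambda^2\phi\phi'\le0.$$
The superlevel sets of the integrand are therefore tubes. Applying (7) to each of them yields
$$2mI\le\ell\int_{B'}H(\|y\|)\,dy+H(0)b_n\rho^n.$$
The function $\phi(\|y\|)$ is a Dirichlet eigenfunction of $B'$ with eigenvalue $k^2$, so $\int_{B'}\phi'^2=k^2A$. Hence $\int_{B'}H=2m^2A$, and
$$I\le A(m\ell+C).\tag{12}$$

*Lower bound.* Fix $s\in(0,\rho)$. Integrate (5) along radii of $B(p_i,\rho)$, and use $\phi(s)\le\psi\le1$ on $B(p_i,s)$. Since $\phi$ has a simple zero at $\rho$, we obtain
$$|w-f_0(p_i)|\le M_s:=C\Big(1+\log\frac\rho{\rho-s}\Big)\quad\text{on }B(p_i,s),\quad i=1,2.$$
Let $f_0(p_2)+M_s<\theta<f_0(p_1)-M_s$. The set $\{w>\theta\}$ contains $B(p_1,s)$ and misses $B(p_2,s)$. By continuity, it occupies exactly half of some ball of radius $s$ centered on $\gamma$. By (8), its perimeter in $T_s$ is at least $b_{n-1}s^{n-1}$. The coarea formula then gives
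$$\int_{T_s}\|\nabla w\|\ge b_{n-1}s^{n-1}\big(f_0(p_1)-f_0(p_2)-2M_s\big).$$
This also holds, trivially, when there is no such $\theta$.

Multiply by the bounded nonnegative weight $-(\phi^2)'(s)$ and integrate over $(0,\rho)$. The left side becomes $I$, and the weighted integral of $b_{n-1}s^{n-1}$ is $A$. Since $M_s$ is integrable,
$$I\ge A\big(f_0(p_1)-f_0(p_2)-C\big).\tag{13}$$
Combining (12) and (13) proves the lemma. ∎

We now prove the theorem in four steps.

*Step 1: Size of the field.* Rescaling $c$ does not affect the motion, so assume that $f_0$ vanishes at some point of $\partial\mathcal G$. Since $d(p^\star)\ge\rho>r$, estimate (5) gives
$$|f_0|+\|\nabla f_0\|\le C\quad\text{on the shell }\mathcal S=\{r/2\le\|p-p^\star\|\le r\}.\tag{14}$$
Let $\Omega=\{p\in\operatorname{int}\mathcal F:\|p-p^\star\|>r/2\}$ and $\mathsf M(E)=\int_Ec$. By (1), (2), (14), and the divergence theorem,
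$$\lambda^2\mathsf M(\Omega)\le\int_\Omega\Delta c\le\int_{\partial B(p^\star,r/2)}\|\nabla c\|\le C.\tag{15}$$

Take a path from $p_0$ to $p^\star$ with clearance $\rho$ and length at most $\ell_\rho+\rho$. Let $p_2$ be its first point with $\|p_2-p^\star\|\le\rho$. Either $p_2=p_0$, or Lemma 1 applies to the arc between them. In both cases, $f_0(p_0)\le f_0(p_2)+m\ell_\rho+C$.

Every point of the segment from $p_2$ to $p^\star$ is within $\rho/2$ of an endpoint, so it has clearance at least $\rho/2$. Integrating (5) along this segment up to $\partial\mathcal G$ gives $f_0(p_2)\le C$. Finally, $B(p_0,r)\subset\mathcal U$, so (5) yields
$$f_0\le m\ell_\rho+C\quad\text{on }B(p_0,r/2).\tag{16}$$

*Step 2: Collision avoidance.* Let $\Psi_t$ be the local flow of (9) on $\mathcal U$. In a thin layer $\{d\le d_0\}$, the function $\nabla d^T\nabla c$ is smooth, and by (2) it is nonnegative on $\partial\mathcal F$. Thus $\nabla d^T\nabla c\ge-Kd$ in the layer, where $K$ and $d_0$ depend on the instance. Since $c$ is nondecreasing along (9),
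$$d(\Psi_t(x))\ge\min\{d(x),d_0\}\,e^{-Kt/c(x)}.\tag{17}$$
A gradient line starting at $x\in\Omega$ can therefore leave $\Omega$ only through $\partial B(p^\star,r/2)$. Let $\tau(x)\le\infty$ be its exit time.

*Step 3: Arrival time.* Liouville's formula and (3) give
$$\frac d{dt}\log\big[c(\Psi_t)\det D\Psi_t\big]=\big(\|\nabla f_0\|^2-\Delta f_0\big)(\Psi_t)\ge\lambda^2.$$
The flow is injective. Hence, for every Borel set $E$ on which it is defined up to time $t$,
$$\mathsf M(\Psi_t(E))\ge e^{\lambda^2t}\,\mathsf M(E).\tag{18}$$
The set $\{\tau>t\}$ is mapped into $\Omega$, so (15) gives $\mathsf M(\{\tau>t\})\le Ce^{-\lambda^2t}$. Let $x$ be uniform on $B(p_0,r/2)\subset\Omega$. By (16),
$$\mathbb P(\tau(x)>t)\le e^{U-\lambda^2t},\qquad U=m\ell_\rho+C.\tag{19}$$

*Step 4: Length.* By (14) and (16), we may enlarge the constant in $U$ so that $f_0$ drops by at most $U$ from any point of $B(p_0,r/2)$ to any point of $\mathcal S$. A gradient line joining these sets in time $\tau$ then has length
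$$\int_0^\tau\|\nabla f_0\|\,dt\le\frac{\lambda\tau}2+\frac1{2\lambda}\int_0^\tau\|\nabla f_0\|^2dt\le\frac{\lambda\tau}2+\frac U{2\lambda}.\tag{20}$$
By (19), $\lambda^2\tau\le U+2\lambda\zeta$ with probability at least $1-e^{-2\lambda\zeta}$. On this event, $L\le r/2+U/\lambda+\zeta$. This proves (10). ∎

## Appendix B: Proof of Theorem 2

We keep the notation of Appendix A. For the analysis, let the stages continue until some center $x_k$ lies in $\mathcal G$. This can only increase $L$.

*Choice of parameters.* If $x_k\notin\mathcal G$, then $B(x_k,\delta_k)\subset\mathcal U$ and $B_k:=B(x_k,\delta_k/2)\subset\Omega$. By (5), $\|\nabla f_0\|\le G_k$ on $B_k$. We maintain
$$\operatorname{diam}Q_k\le\epsilon_k\min\{\delta_k/8,\,1/G_k\},\tag{21}$$
with equality for $k=0$, where $\delta_0=r$. Consequently, $f_0$ oscillates by at most $\epsilon_k$ on $Q_k$, and gradient lines from $Q_k$ remain in $B(x_k,\delta_k/4)$ for a time $\tau_k$.

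Let $x$ be the point drawn in step 1. By (6) and uniform stability, step 2 can be made to end within any prescribed distance $e_k$ of $\Psi_{\tau_k}(x)$. Its length can be made arbitrarily close to that of the gradient line by taking the probes much shorter than the Euler step. Choose first the grid spacing, then $e_k$, and then the Euler step and probe length so small that the following hold for every possible outcome $Q=Q_{k+1}$.

- **(a)** The whole stage stays in $B_k$, and (21) holds for $k+1$.
- **(b)** $\overline Q\subset\Psi_{\tau_k}(Q_k)$.
- **(c)** The closed $e_k$-neighborhood $Q^+$ of $Q$ lies in $B_k$, and $\mathsf M(Q^+)\le e^{\epsilon_k}\mathsf M(Q)$.
- **(d)** The distance traveled in the stage exceeds by at most $2\epsilon_kr$ the length of any gradient line of duration $\tau_k$ that ends in $\overline Q$.

Property (a) can be arranged in advance because $\delta_{k+1}\ge\delta_k/2$. For (b), the point $x$ lies at a known positive distance from $\partial Q_k$, and uniform stability applies backward in time. Property (c) follows from the gradient bound when the grid is fine and $e_k$ is much smaller than its spacing. Property (d) follows from uniform stability, since step 1 costs at most $\epsilon_kr$.

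All these choices depend only on $n,\Lambda,r,k,\delta_k$, and the size of $Q_k$. By (a), there are no collisions.

*Probability of a history.* A history $(Q_0,\dots,Q_k)$ determines $t_k=\sum_{i<k}\tau_i$, as well as $\tau_k$ and the next grid. The outcome $Q_{k+1}=Q$ requires $x\in E:=Q_k\cap\Psi_{\tau_k}^{-1}(Q^+)$. By (21), (18), and (c), its conditional probability is at most
$$e^{\epsilon_k}\frac{|E|}{|Q_k|}\le e^{2\epsilon_k}\frac{\mathsf M(E)}{\mathsf M(Q_k)}\le e^{3\epsilon_k-\lambda^2\tau_k}\frac{\mathsf M(Q)}{\mathsf M(Q_k)}.$$
Multiplying these bounds gives
$$\mathbb P(Q_0,\dots,Q_k)\le e^{6-\lambda^2t_k}\,\frac{\mathsf M(Q_k)}{\mathsf M(Q_0)}.\tag{22}$$

*Total time.* Let $\bar\tau$ be the sum of $\tau_k$ over all executed stages. Fix $t\ge0$, and consider the possible histories for which stage $k$ is executed and $t_k\le t<t_k+\tau_k$. None of them extends another. Thus any two first differ at some index $i$, where they have the same time $t_i$ and disjoint cubes of the same grid.

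By (b) and injectivity of the flow, the sets $\Psi_{t-t_k}(Q_k)$ associated with these histories are disjoint subsets of $\Omega$. By (18), each has mass at least $e^{\lambda^2(t-t_k)}\mathsf M(Q_k)$. Summing (22), and then using (15) and (16), we obtain
$$\mathbb P(\bar\tau>t)\le e^{6-\lambda^2t}\frac{\mathsf M(\Omega)}{\mathsf M(Q_0)}\le e^{U-\lambda^2t},$$
after enlarging the constant in $U$. In particular, $\bar\tau<\infty$ almost surely.

*Termination.* Suppose that infinitely many stages are executed while $\bar\tau<\infty$. By (b), the compact sets $\Psi_{-t_k}(\overline{Q_k})$ are nested. Hence one gradient line passes through every $\overline{Q_k}$ at time $t_k$. By (17), its clearance is bounded below on $[0,\bar\tau)$. By (21), the numbers $\delta_k$ are then bounded below, and so are the $\tau_k$. This contradicts $\bar\tau<\infty$.

*Length.* Almost surely, therefore, there is a last center, and it lies in $\mathcal G\cap\Omega\subset\mathcal S$. By (b), the gradient line of duration $\bar\tau$ ending there starts in $Q_0$ and visits every $Q_k$ at time $t_k$. Properties (d) and (20) give
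$$L\le4r+\frac{\lambda\bar\tau}2+\frac U{2\lambda}.$$
The bound (10) follows as in Step 4 of Appendix A. ∎

## Appendix C: Proof of Theorem 3

Fix an instance and take $\zeta=(2\lambda)^{-1}\log(2/\epsilon)$ in Appendix A. By inner regularity, there is a compact set of starting points, of probability at least $1-\epsilon$, whose gradient lines reach $\partial B(p^\star,r/2)$ by a common time $T$ and have length at most $U/\lambda+\zeta$. By (17), these arcs lie in a compact subset of $\mathcal U$. Modify $f_0$ outside a neighborhood of that subset so that it becomes smooth and compactly supported on $\mathbb R^n$.

Differentiating $g$ in (11) gives
$$\dot p=-g+az,\qquad\dot g=-hg+\tfrac{2h}a\,z\,\nabla f_0(p)^T(-g+az).$$
The mean of $z$ is zero and the mean of $zz^T$ is half the identity. The averaged system is therefore
$$\dot p=-g,\qquad\dot g=-h\big(g-\nabla f_0(p)\big).\tag{23}$$

First, choose $a$ so that $a\sqrt nT\le r$. The term $az$ then contributes at most $r$ to the length.

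Next, solutions of (23) with $g(0)=0$ satisfy $\|g\|\le\sup\|\nabla f_0\|$. The error $u=g-\nabla f_0(p)$ obeys $\dot u=-hu+\nabla^2f_0(p)g$, so $\int_0^T\|u\|\,dt=O(1/h)$. By Grönwall's inequality, the positions and lengths of these solutions are within $O(1/h)$ of those of the gradient lines.

Finally, for fixed $a$ and $h$, the periodic averaging theorem [18, Thm. 10.4] shows that the state $(p,g)$ of (11) is within $O(1/\omega)$ of that of (23) on $[0,T]$. All estimates are uniform over the compact set of starting points.

Take $h$ large and then $\omega$ large. Up to the exit time of the gradient line, the trajectory of (11) stays where $f_0$ was not modified. It is thus a collision-free trajectory of the actual loop. At that time it lies in $\mathcal G$, and its length exceeds that of the gradient line by at most $2r$. The same order of choices works simultaneously for finitely many instances. ∎

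## Appendix D: Proof of Theorem 4

As in [12], we use many parallel corridors. The new difficulty is that the field must not reveal which corridor holds the source. We arrange for the signal that takes a long detour to mask the direct signal, and use the gap $\lambda<\Lambda$ to make the masking exact. The following lemma supplies the field at the junctions.

**Lemma 2.** *Let $\lambda<\mu<\Lambda$. Let $\mathcal D$ be the closure of a connected smooth domain that, outside a bounded set, consists of finitely many disjoint circular half-cylinders, called ends. In each end, let $s$ be an axial coordinate increasing toward infinity. Designate either an interior point as the pole or one end as the inlet. Then there is a smooth positive function $V$ on $\mathcal D$, minus the pole, that satisfies (1) and $\partial_\nu V=0$. For large $s$, it equals $e^{\mu s}$ in the inlet and $e^{-\mu s}$ in every other end.*

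*Proof:* In the case of a pole, let $v_0\ge0$ be the fundamental solution of $\mu^2-\Delta$, cut off outside a small interior ball. In the case of an inlet, let $v_0\ge0$ be a smooth function of $s$, supported in the inlet and equal to $e^{\mu s}$ for large $s$. In both cases, $(\Delta-\mu^2)v_0$, computed away from the pole, extends to a smooth function with compact support.

The Lax–Milgram theorem gives $w\in H^1(\mathcal D)$ such that $v=v_0+w$ satisfies $\Delta v=\mu^2v$ away from the pole and $\partial_\nu v=0$. By elliptic regularity, $w$ is smooth up to the boundary.

Far out in an end, expand $w$ in the Neumann eigenfunctions of the cross-section. Its cross-sectional mean is a multiple of $e^{-\mu s}$. The remainder is $O(e^{-\mu's})$ in $L^2$ for some $\mu'>\mu$. By local elliptic estimates, the same bound holds pointwise for the remainder and its gradient.

Thus $\liminf v\ge0$ at infinity, and $v\to+\infty$ at the pole or along the inlet. The strong maximum principle and Hopf's lemma exclude a nonpositive minimum, so $v>0$. In each end we can therefore write $v=Ae^{\pm\mu s}+u$, with the plus sign in the inlet, where
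$$A>0,\qquad\Delta u=\mu^2u,\qquad|u|+|\partial_su|=o(e^{\pm\mu s}).$$

Remove $u$ with a cutoff in $s$ placed far along the end. Farther still, replace $A$ by a slowly varying function of $s$ that eventually equals $1$. Both operations preserve positivity and the Neumann condition. They change $\Delta v/v$ by an arbitrarily small amount, so (1) is preserved. ∎

*Parameters.* Choose $R'$ with $\max\{1,R-\epsilon\}<R'<R$, and then $\mu\in(\lambda,\Lambda)$ with $\mu R'<m$. Choose smooth functions
$$\kappa:[0,1]\to[0,j/\rho),\qquad q:[0,1]\to(\lambda^2,\Lambda^2),$$
equal to $0$ and $\mu^2$, respectively, near both endpoints, such that
$$\Theta(\sigma)=\int_0^\sigma\sqrt{q+\kappa^2}\qquad\text{satisfies}\qquad\Theta(1)>\mu R'.$$
This is possible because the integrand can be close to $m$ on most of $[0,1]$.

For $\beta\in\{1,R'\}$, the function
$$E_\beta(\sigma)=2\Theta(\sigma)-\Theta(1)+\mu\beta$$
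is negative at $0$ and positive at $1$. Fix $\eta\in(0,1/4)$ such that both functions are negative on $[0,2\eta]$ and positive on $[1-2\eta,1]$. Let $\chi$ be a smooth nondecreasing function that equals $0$ on $[0,\eta]$ and $1$ on $[2\eta,1]$.

Fix an integer $N\ge2R'/(\eta\epsilon)$. Finally, let $\ell$ be large and put $D=(1+R')\ell/2$. The constants implicit in $O(\cdot)$ below do not depend on $\ell$.

*Free space.* Write $p=(s,y)\in\mathbb R\times\mathbb R^{n-1}$. For $k=0,\dots,N$, let $y_k=(4k\rho,0,\dots,0)$, and call
$$\{0\le s\le D,\ \|y-y_k\|\le\rho\}$$
lane $k$. The lanes are joined by a hall in $\{s\le0\}$ and by its mirror image in $\{s\ge D\}$.

For $n=2$, remove the rectangles $(-\rho,D+\rho)\times((4k-3)\rho,(4k-1)\rho)$, $k=1,\dots,N$, from the workspace $[-5\rho,D+5\rho]\times[-\rho,(4N+1)\rho]$. Round all corners slightly, preserving convexity. For $n\ge3$, take a wide box with $-5\rho\le s\le D+5\rho$, remove the slab $-\rho<s<D+\rho$ except for the cylinders $\|y-y_k\|\le\rho$, and round the edges slightly. In both cases the shape of the halls does not depend on $\ell$.

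Let $p_0=(-3\rho,0)$. In instance $i\in\{1,\dots,N\}$, place the source at $(\ell,y_i)$. The path that crosses the hall along $s=-3\rho$ and then follows the axis of lane $i$ has clearance $\rho$. Hence
$$\ell\le\ell_\rho\le\ell+(4N+3)\rho.$$

*Fields.* Apply Lemma 2 to the first hall with its lanes extended to infinity, and let $V_k$ be the function with inlet $k$. Let $V_\star$ be the function for the infinite cylinder of radius $\rho$ with a pole at the origin. Choose $s_0$, independent of $\ell$, beyond which all these functions are pure exponentials. Define the field of instance $i$ as follows.

| Region | Field |
|---|---|
| $s\le s_0$ | $V_0(s,y)$ |
| $s\ge D-s_0$ | $e^{\mu D}V_i(D-s,y)$ |
| lane $0$, $\ s_0\le s\le D-s_0$ | $e^{\mu s}$ |
| lane $k\notin\{0,i\}$, $\ \ell-s_0\le s\le D-s_0$ | $e^{\mu s}$ |
| lane $i$, $\ \ell-s_0\le s\le D-s_0$ | $e^{\mu R'\ell}V_\star(s-\ell,y-y_i)$ |

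In lane $k\ge1$, for $s_0\le s\le\ell-s_0$, put $\sigma=s/\ell$ and
$$c=\Big[\chi(1-\sigma)e^{-\ell\Theta(\sigma)}+\chi(\sigma)e^{\ell(\Theta(\sigma)-\Theta(1)+\mu\beta_k)}\Big]\Phi\big(\kappa(\sigma)\|y-y_k\|\big),\tag{24}$$
where $\beta_i=R'$ and $\beta_k=1$ for $k\ne i$.

For large $\ell$, the pieces join smoothly. Formula (24) equals $e^{-\mu s}$ near $s=s_0$ and $e^{\mu(s+(\beta_k-1)\ell)}$ near $s=\ell-s_0$, as the adjacent pieces require. Beyond the source, the field in lane $i$ is $e^{\mu(R'\ell+\ell-s)}=e^{\mu D}e^{\mu(D-s)}$, which matches the inlet of the far hall. The other lanes match that hall because $e^{\mu s}=e^{\mu D}e^{-\mu(D-s)}$.

Admissibility needs to be checked only for (24). The factor $\Phi(\kappa\|y-y_k\|)$ is smooth and bounded away from zero. Therefore the functions $W_\pm=e^{\pm\ell\Theta(\sigma)}\Phi(\kappa\|y-y_k\|)$ satisfy $\partial_sW_\pm=O(W_\pm)$ and
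$$\Delta W_\pm/W_\pm=\Theta'^2-\kappa^2+O(1/\ell)=q+O(1/\ell).$$
The ratio of the second exponential in (24) to the first is $e^{\ell E_{\beta_k}(\sigma)}$. By the choice of $\eta$, each cutoff varies only where its term is exponentially smaller than the other. Thus $\Delta c/c=q+O(1/\ell)$, and (1) holds for large $\ell$. Condition (2) holds because $\Phi'\le0$ on $[0,j]$.

By construction, the fields of instances $i$ and $i'$ differ only where $s\ge D-s_0$, or in lanes $i$ and $i'$ where $s\ge\eta\ell$.

*Search argument.* Fix a deterministic informed strategy, and let $\pi_i$ be its path in instance $i$. Define
$$Z=\mathcal F\cap\{s\ge D-s_0-\rho\},\qquad Y_i=\text{lane }i\cap\{s\ge\eta\ell-\rho\}.$$
Let $t_i\le\infty$ be the first time at which $\pi_i$ enters $Z\cup Y_i$. The goal of instance $i$ lies in $Y_i$, so it is not reached before $t_i$.

Distinct lanes are at least $2\rho$ apart. Hence $\pi_i$ and $\pi_{i'}$ agree until they first enter $Z\cup Y_i\cup Y_{i'}$, that is, until time $\min\{t_i,t_{i'}\}$.

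Call $i$ *lucky* if $t_i<\infty$, $\pi_i(t_i)\notin Z$, and $\pi_i$ has length at most $R'\ell$ on $[0,t_i]$. If there are lucky indices, take one with the largest $t_i$. Up to that time, its path avoids $Z$ and visits $Y_k$ for every lucky $k$. Each such visit requires a distance of at least $\eta\ell-\rho\ge\eta\ell/2$ inside lane $k$. There are therefore at most $2R'/\eta\le\epsilon N$ lucky indices.

If $i$ is not lucky, then the agent never arrives, or travels more than $R'\ell$, or visits $Z$ before arriving. In the last case, the change in the coordinate $s$ alone gives
$$L\ge(D-s_0-\rho)+(D-s_0-\rho-\ell-r)=R'\ell-O(1).$$
In all three cases, $L\ge(R-\epsilon)\ell_\rho$ once $\ell\ge L_0$ is large enough. The required size of $\ell$ does not depend on the strategy.

Every deterministic strategy thus satisfies this bound in at least $(1-\epsilon)N$ of the instances. Averaging over the random choice of strategy gives one instance in which it holds with probability at least $1-\epsilon$. ∎
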